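\documentclass[11pt]{article}
\usepackage[paper=a4paper,textwidth=162mm,textheight=238mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Hc{\mathcal{H}}
\def\eps{\varepsilon}
\def\lb{\bar\lambda}
\def\ind#1{\mathbf{1}_{\{#1\}}}

\title{Preemption, uncertainty and a fast Poisson regulator:\\ a golden ratio bound on favoritism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a biased regulator can choose the leader of a symmetric preemptive duopoly. We take the real option game of A. Nguyen Huu (\emph{Investment under uncertainty, competition and regulation}, 2013), started below the preemption point, and let the regulator examine confidential applications at independent Poisson times. The favored agent has a fixed share $p\in[1/2,1)$ of the total approval rate. As this rate tends to infinity, the probability that he leads, given that investment occurs, converges in every Nash equilibrium to the positive root of $\pi^2=p(1-\pi)$. For positive volatility, the limit does not depend on the market, and it is below $(\sqrt5-1)/2\approx0.618$ for every bias. With deterministic growth it is exactly $1/2$. The bound extends to the most favored of any number of applicants for an exclusive licence. Finally, we compute the duopoly rents to first order and find that an agent can gain from being disfavored.
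\end{abstract}

\section{Introduction}

In the standard real option game, two identical agents compete for the lead until it is worth nothing. The first investment occurs at the level $Y_L$ where the leader and the follower have the same value. This is the rent equalization principle of Fudenberg and Tirole \cite{FT}. It does not say who invests. That question is settled either by a coin, which Grenadier \cite{Gre} interprets as administrative approval, or by a coordination game repeated while real time is frozen. See Thijssen \emph{et al.} \cite{THK}, Grasselli \emph{et al.} \cite{GLL} and Riedel and Steg \cite{RS} for the second approach.

Nguyen Huu \cite{NH} merges the two devices. His regulator accepts nobody, agent one only, agent two only or both, with probabilities $q_0,q_1,q_2,q_S$. When $q_1,q_2,q_S>0$, each agent leads at $Y_L$ with probability $1/2$ in the equilibrium he selects, whatever the bias. When $q_S=0$, the coin decides and agent one leads with probability $q_1/(q_1+q_2)$. The bias is thus either erased or fully transmitted. Both answers assume that a refused agent can apply again in no time, a limitation which that paper points out itself.

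We ask what happens when a refusal costs a short but positive time. Think of two developers who need a permit from an office that approves one of them nine times faster than the other. The slow developer knows that he will probably lose a race, so he applies at profit levels where his rival still prefers to wait. How much of the bias does this undo?

The answer is neither of the above. Let $p\in[1/2,1)$ be the favored agent's share of the total approval rate, and let profits start below $Y_L$. As the delays vanish, the probability that he leads, given that somebody invests, tends in every Nash equilibrium to
\begin{equation}\label{eq:pi}
\pi(p):=\frac{\sqrt{p^2+4p}-p}{2}.
\end{equation}
Odds of nine to one at the office become odds of three to two on the market. As $p\uparrow1$, $\pi(p)$ increases to $1/\varphi$, where $\varphi=(1+\sqrt5)/2$. No market parameter appears in \eqref{eq:pi}, yet the formula needs a positive volatility. When profits grow deterministically, the limit is $1/2$ for every $p$. In the limit, favoritism therefore acts only through market uncertainty.

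Stopping at Poisson times goes back to Dupuis and Wang \cite{DW}, and Lange and Ralph \cite{LR} give a general theory of the high-intensity limit for one agent. Hobson \emph{et al.} \cite{HLW} study zero-sum games under such constraints. Gapeev \cite{Gap} solves nonzero-sum games in which the players stop on opposite sides of an interval. The closest work is that of P\'erez \emph{et al.} \cite{PRY}. They construct threshold equilibria of a race between an unconstrained player and a Poisson-constrained one, with strictly ordered rewards. The slow player tries first there too, and a similar ordering appears in the priority races of Bobtcheff \emph{et al.} \cite{BBM}. Christensen and Oli\'u \cite{CO} construct symmetric preemption equilibria in which stopping intensities are chosen freely. To our knowledge, the limiting law of the leader under unequal rates has not been determined before. We obtain it with a rate of convergence, and without restricting equilibria to threshold or Markov strategies.

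Section \ref{sec:model} presents the model. Section \ref{sec:nash} proves \eqref{eq:pi}. Section \ref{sec:singular} treats an extreme bias, the absence of uncertainty, and an exclusive licence with many applicants. Section \ref{sec:value} evaluates the regulator's preference, and Section \ref{sec:end} discusses the limits of the analysis.

\section{The model}\label{sec:model}

\subsection{The investment opportunity}

The market is that of \cite{GLL,NH}. The unit profit $Y$ is a geometric Brownian motion with volatility $\eta>0$ and augmented filtration $\F$. Its drift is $\nu$ under the historical probability $\P$ and $r-\delta$ under the pricing probability $\Q$, with $r,\delta>0$. Expectations are taken under $\Q$, and $\E_t$ is the conditional expectation at time $t$. Investment costs $K>0$. It yields the flow $D_1Y_t$ to an agent who is alone and $D_2Y_t$ to each of two agents, where $0<D_2<D_1$. Set
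\[
\Ac f:=\tfrac12\eta^2y^2f''+(r-\delta)yf'-rf .
\]
Then $\Ac y^\theta=Q(\theta)y^\theta$ for a quadratic $Q$ with roots $\beta>1$ and $-\gamma<0$.

Without a regulator, the follower receives $S(y):=D_2y/\delta-K$ when he invests, and he does so at $Y_F:=\beta\delta K/((\beta-1)D_2)$. For $y\le Y_F$, the two positions are worth, net of the cost,
\[
F(y)=\frac{K}{\beta-1}\Big(\frac y{Y_F}\Big)^\beta,\qquad
L(y)=\frac{D_1y}{\delta}-K-\frac{(D_1-D_2)Y_F}{\delta}\Big(\frac y{Y_F}\Big)^\beta .
\]
Put $g:=L-F$ and $Y_M:=Y_FD_2/D_1$. We have $(g/y^\beta)'=\beta Ky^{-\beta-1}(1-y/Y_M)$, $g(0)<0$ and $g(Y_F)=0$. Hence $g$ has a single zero $Y_L$ in $(0,Y_F)$, and
\begin{equation}\label{eq:c}
Y_L<Y_M,\qquad c:=Y_Lg'(Y_L)=\beta K(1-Y_L/Y_M)>0 .
\end{equation}

\subsection{The regulator}

Throughout, $j=3-i$ denotes the opponent of agent $i$. We fix a quartet $(q_0,q_1,q_2,q_S)$ with $q_1\ge q_2$ and $q_2+q_S>0$.

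\begin{definition}
Each agent is heard at the jump times of his own Poisson process of rate $\lambda$. If agent $i$ applies at a hearing, the regulator makes a fresh draw and accepts him with probability $q_i+q_S$. An accepted agent invests at once. Applications are free and refusals are confidential. The two clocks, the draws and $Y$ are independent.
\end{definition}

An agent who keeps applying is thus approved at rate $\lambda_i:=\lambda(q_i+q_S)$. When $q_S=0$, the same approval times result from a single Poisson sequence of sessions, with one draw for both agents. We write
\[
\lb:=\lambda_1+\lambda_2,\qquad p_i:=\lambda_i/\lb,\qquad p:=p_1\in[1/2,1),\qquad \eps:=\eta/\sqrt{2\lb}.
\]
We let $\lambda\to\infty$ and always assume $\eps$ small enough. Constants $C$, and those in $O(\cdot)$, depend only on the market parameters and on $p$.

\subsection{The follower's and the leader's problems}

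The follower also needs approval, so he faces the problem of Dupuis and Wang \cite{DW}. As usual, we assume that he behaves optimally. Let $F_i$ and $L_i$ be the resulting values of agent $i$ as follower and as leader. Let $\beta_i>\beta$ and $-\gamma_i<0$ be the roots of $Q=\lambda_i$, so that $1/\beta_i=O(\eps)$. Define
\[
z_i:=Y_F(1-1/\beta_i),\qquad z:=\min(z_1,z_2),\qquad g_i:=L_i-F_i .
\]

\begin{proposition}\label{prop:payoffs}
As a follower, agent $i$ applies when $Y\ge z_i$. We have $L_i\ge S$, $\{S>F_i\}=(z_i,\infty)$ and
\begin{equation}\label{eq:hjbF}
\Ac F_i+\lambda_i(S-F_i)^+=0 .
\end{equation}
On $(0,z]$, both $F_i-F$ and $g_i-g$ are constant multiples of $y^\beta$, with constants $O(\eps^2)$. On $[z,\infty)$, $g_i(y)\le C\eps y$.
\end{proposition}

\begin{proof}
Let $T$ be the approval time of agent $i$ when he applies above $z_i$. For $\theta\in\{0,1\}$, the function $E^i_\theta(y):=\E[e^{-rT}Y_T^\theta]$ solves $\Ac E+\lambda_i\ind{y\ge z_i}(y^\theta-E)=0$. Above $z_i$, it equals $\lambda_iy^\theta/(\lambda_i-Q(\theta))$ plus a multiple of $y^{-\gamma_i}$. Since $\lambda_i-Q(\theta)=\frac12\eta^2(\beta_i-\theta)(\theta+\gamma_i)$ for all $\theta$, the $C^1$ fit gives
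\[
E^i_\theta(y)=\frac{\beta_i-\beta}{\beta_i-\theta}\,z_i^\theta\Big(\frac y{z_i}\Big)^\beta,\qquad y\le z_i .
\]
The payoff $F_i=D_2E^i_1/\delta-KE^i_0$ then satisfies $F_i(z_i)=S(z_i)$, so it is $C^2$. Its coefficient on $y^{-\gamma_i}$ is therefore positive, and $F_i$ is convex with slope below $D_2/\delta$. This gives the sign of $S-F_i$, equation \eqref{eq:hjbF}, and optimality by It\^o's formula. It also gives $S-F_i\le D_2y/(\lambda_i+\delta)$.

The leader earns the monopoly flow until his opponent enters, so
\[
L_i=S+(D_1-D_2)(y-E^j_1)/\delta\ \ge\ S .
\]
For $y\le z_i$ we have $F_i=\vartheta_iF$ and $E_1^i=\vartheta_iY_F(y/Y_F)^\beta$, where
\[
\vartheta_i:=(1-\beta/\beta_i)(1-1/\beta_i)^{-\beta}=1+O(\eps^2).
\]
This proves the claim on $(0,z]$, and shows that $y-E_1^j=O(\eps)$ on $[z,z_j]$. Above $z_j$, $y-E^j_1$ is $\delta y/(\lambda_j+\delta)$ plus a multiple of $y^{-\gamma_j}$ which is $O(\eps)$ at $z_j$. The last claim follows.
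\end{proof}

\subsection{Timing strategies}

\begin{definition}
A strategy of agent $i$ is an $\F$-progressive process $a_i$ with values in $[0,1]$. It gives the probability that he applies if he is heard at time $t$ and nobody has invested yet.
\end{definition}

Equivalently, agent $i$ is approved at $T_i:=\inf\{t:\lambda_i\int_0^ta_i\,ds\ge e_i\}$, where $e_1,e_2$ are independent unit exponential variables. He leads if $T_i<T_j$. With $\Gamma_t:=\exp(-\int_0^t(r+\lambda_1a_1+\lambda_2a_2)ds)$, his payoff from time $t$ on, if nobody has invested, is
\[
J_{i,t}(a):=\E_t\int_t^\infty\frac{\Gamma_s}{\Gamma_t}\big[\lambda_ia_iL_i(Y_s)+\lambda_ja_jF_i(Y_s)\big]ds .
\]
A Nash equilibrium is a pair in which each $a_i$ maximizes $J_i:=J_{i,0}$. Strategies may depend on the whole past of $Y$, and we do not impose subgame perfection. The abbreviation a.e.\ refers to $dt\otimes d\Q$, or equivalently to $dt\otimes d\P$.

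\section{Optimal behavior and Nash equilibria}\label{sec:nash}

\subsection{Best responses}

\begin{proposition}\label{prop:br}
Fix $a_j$. There is a continuous process $U\ge0$ such that $\sup_{a_i}J_i=F_i(Y_0)+U_0$. A strategy $a_i$ is a best response if and only if, a.e., $a_i=1$ on $\{g_i(Y)>U\}$ and $a_i=0$ on $\{g_i(Y)<U\}$. Up to a local martingale,
\begin{equation}\label{eq:U}
dU=\big[rU-\lambda_i(g_i(Y)-U)^++\lambda_ja_jU+\lambda_i(S-F_i)^+(Y)\big]dt .
\end{equation}
Moreover, a Markov Nash equilibrium exists.
\end{proposition}

\begin{proof}
On progressive processes with $V/(1+Y)$ bounded, consider the map
\begin{equation}\label{eq:T}
V\mapsto\E_t\int_t^\infty e^{-(r+\lb)(s-t)}\big[\lambda_i\max(L_i,V_s)+\lambda_j\big(a_jF_i+(1-a_j)V_s\big)\big]ds .
\end{equation}
It is increasing, and it is a contraction of ratio $\lb/(\lb+\min(r,\delta))$. Its fixed point $V$ has a continuous version because $\F$ is Brownian. The drift of $V$ is $rV-\lambda_i(L_i-V)^+-\lambda_ja_j(F_i-V)$. With \eqref{eq:hjbF}, this gives \eqref{eq:U} for $U:=V-F_i(Y)$. It\^o's formula for $\Gamma V$ and $\Gamma F_i(Y)$ yields
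\begin{align}
V_t-J_{i,t}(a)&=\E_t\int_t^\infty\frac{\Gamma_s}{\Gamma_t}\lambda_i\big[(g_i-U)^+-a_i(g_i-U)\big]ds,\label{eq:gap}\\
J_{i,t}(a)-F_i(Y_t)&=\E_t\int_t^\infty\frac{\Gamma_s}{\Gamma_t}\lambda_i\big[a_ig_i-(S-F_i)^+\big]ds.\label{eq:rent}
\end{align}
The integrand in \eqref{eq:gap} is non-negative and $\Gamma>0$, which characterizes best responses. Taking $a_i=\ind{Y\ge z_i}$ in \eqref{eq:rent} and using $L_i\ge S$ gives $U\ge0$.

Existence follows from the usual iteration for games with complementarities \cite{MR}. If $a_j$ is a Borel function of $Y_t$, so is $V=V_i[a_j]$. Since $V\ge F_i$, raising $a_j$ lowers the image of $V$ under \eqref{eq:T}, hence lowers the fixed point. Start from $a^0=0$ and set $a_i^{n+1}:=\ind{L_i>V_i[a_j^n]}$. These strategies increase to a limit $a$. By dominated convergence in \eqref{eq:T}, $V_i[a_j^n]$ decreases to $V_i[a_j]$. Thus $a_i=\ind{L_i>V_i[a_j]}$ for both agents.
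\end{proof}

\subsection{The game near the preemption point}

We straighten the operator $\Ac$ as in Dayanik and Karatzas \cite{DK}, and magnify a neighborhood of $Y_L$. With $\kappa:=\beta+\gamma$, set
\[
\xi(y):=\frac{1-(y/Y_L)^{-\kappa}}{\kappa},\qquad x:=\frac{\xi(y)}\eps,\qquad N(y):=c\,\eps\Big(\frac y{Y_L}\Big)^\beta .
\]
A direct computation gives
\begin{equation}\label{eq:m}
\Ac\big(Nf(x)\big)=\lb\,N\,m(x)f''(x),\qquad m(x):=(1-\kappa\eps x)^2 .
\end{equation}
We write $X_t:=\xi(Y_t)/\eps$, $\hat U:=U/N(Y)$ and $h_i(x):=g_i(y)/N(y)$.

Define $G(\xi):=g(y)/(c(y/Y_L)^\beta)$ for $y\le Y_F$, and $\xi_M:=\xi(Y_M)$. By \eqref{eq:c}, $G(0)=0$ and $G'(0)=1$. The function $G$ increases up to $\xi_M$ and decreases afterwards. By \eqref{eq:m}, $G''$ has the sign of $\Ac g=rK-D_1y$. Since $D_1Y_M=\frac12\eta^2\beta(1+\gamma)K>rK$, $G$ is strictly concave beyond $\xi_M$.

We fix $\bar y\in(Y_M,Y_F)$, and $\bar\xi:=\xi(\bar y)$, so close to $Y_M$ that the tangents to $G$ at points of $[\xi_M,\bar\xi]$ stay above $G(\xi_M)/2$ on $(-\infty,1/\kappa)$. Put $x_M:=\xi_M/\eps$ and $\bar x:=\bar\xi/\eps$. Proposition \ref{prop:payoffs} says that $h_i(x)-G(\eps x)/\eps$ is a constant of order $\eps$ for $y\le z$, and that $h_i\le C$ for $y\ge z$. We deduce three properties.
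\begin{enumerate}
\item[(H1)] For each fixed $R$, $|h_i(x)-x|+|m(x)-1|\le C_R\,\eps(1+x^2)$ on $[-R,\bar x]$.
\item[(H2)] $h_i$ is increasing on $(-\infty,x_M]$ and negative on $(-\infty,-1]$. Moreover $h_i'\le C$ on $[0,\bar x]$, $h_i(x)\ge x/C$ on $[1,x_M]$, and $h_i(x_M)\le C/\eps$.
\item[(H3)] The tangent to $h_i$ at any $x_0\in[x_M,\bar x]$ is positive on the whole range of $X$, and lies strictly above $h_i$ except at $x_0$.
\end{enumerate}
Note also that $m\ge m_0:=(1-\kappa\bar\xi)^2$ on $(-\infty,\bar x]$, and $m\le1$ on $[0,\bar x]$.

\begin{lemma}\label{lem:dom}
For any $a_j$, we have $0\le\hat U\le h_i(x_M)$. Any best response satisfies, a.e., $a_i=0$ on $\{X<-1\}$ and $a_i=1$ on $\{x_M\le X\le\bar x\}$.
\end{lemma}

\begin{proof}
Let $\ell$ be a tangent as in (H3) and $H:=N\ell$. Then $H>0$ and $\Ac H=0$. For a best response $a_i$, \eqref{eq:rent} and the supermartingale inequality give
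\[
U_t\le\E_t\int_t^\infty\frac{\Gamma_s}{\Gamma_t}\lambda_ia_ig_i\,ds\le\E_t\int_t^\infty\frac{\Gamma_s}{\Gamma_t}\lambda_ia_iH\,ds\le H(Y_t).
\]
Equality throughout would force $a_i=0$ a.e.\ after $t$, and then $U_t\le0<H(Y_t)$. Thus $\hat U_t<\ell(X_t)$. The tangent at $x_M$ gives the upper bound. The tangent at $X_t$ gives $\hat U_t<h_i(X_t)$ when $X_t\in[x_M,\bar x]$. Finally $h_i(X)<0\le\hat U$ on $\{X<-1\}$. We conclude with Proposition \ref{prop:br}.
\end{proof}

The next lemma bounds the path-dependent process $\hat U$ by functions of $X$. Let
\[
\Hc_i^bf:=mf''+p_i(h_i-f)^+-p_j\ind{x\ge b}f .
\]

\begin{lemma}\label{lem:comp}
Let $f$ be bounded, $C^1$ and piecewise $C^2$ on $(-\infty,\bar x]$.
\begin{enumerate}
\item[(i)] If $a_j=1$ a.e.\ on $\{b\le X\le\bar x\}$, $\Hc_i^bf\le0$ and $f(\bar x)\ge h_i(x_M)$, then $\hat U\le f(X)$ on $\{X\le\bar x\}$.
\item[(ii)] If $a_j=0$ a.e.\ on $\{X<b\}$, $\Hc_i^bf\ge0$ and $f(\bar x)\le0$, then $\hat U\ge f(X)$ on $\{X\le\bar x\}$.
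\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_t:=e^{-rt}N(Y_t)(\hat U_t-f(X_t))$. Below $\bar y$, the last term of \eqref{eq:U} vanishes and $a_j\hat U\ge\ind{X\ge b}\hat U$. By \eqref{eq:m}, the drift of $Z$ is then at least
\[
\lb e^{-rt}N\Big[p_i\big((h_i-f)^+-(h_i-\hat U)^+\big)+p_j\ind{X\ge b}(\hat U-f)\Big],
\]
which is non-negative when $Z>0$. By Tanaka's formula, $Z^+$ is a submartingale from any time at which $Y\le\bar y$ until the next visit to $\bar y$. It is bounded by a multiple of $e^{-rt}$, and it vanishes at that visit by Lemma \ref{lem:dom}. Hence $Z^+=0$. For (ii), apply the same argument to $-Z$.
\end{proof}

\subsection{Solution of the limit game}

Setting $m=1$ and $h_i(x)=x$ leads to a game with the single parameter $p$. The state is a driftless Brownian motion, nothing is discounted, and the first agent to be approved receives the current state. Write $\pi=\pi(p)$, so that $\pi^2=p(1-\pi)$ and $1/2\le\pi\le p$. Put $k:=\sqrt{1-p}$ and
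\begin{equation}\label{eq:const}
\begin{gathered}
d:=\frac1k\log\frac{(1-k)(1+\sqrt\pi)}{\pi},\qquad x_1:=\frac1{k\sqrt\pi}-1,\qquad x_2:=x_1-d,\\
\rho_1:=\sqrt\pi/k,\qquad\rho_2:=x_2 .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:limit}
We have $0<x_2\le x_1$, with equality only for $p=1/2$. There are $C^1$ functions $u_i>0$ and $w_i\in(0,1)$, with bounded piecewise continuous second derivatives, such that $x-u_i(x)$ has the sign of $x-x_i$ and
\begin{align}
u_i''+p_i\ind{x\ge x_i}(x-u_i)-p_j\ind{x\ge x_j}u_i&=0,\label{eq:u}\\
w_i''+p_i\ind{x\ge x_i}(1-w_i)-p_j\ind{x\ge x_j}w_i&=0.\label{eq:w}
\end{align}
On $(-\infty,x_2]$, $u_i=\rho_i$ and $(w_1,w_2)=(\pi,1-\pi)$.
\end{proposition}

\begin{proof}
We first claim that
\begin{equation}\label{eq:hyp}
\cosh kd+k\sinh kd=p/\pi,\qquad k\cosh kd+\sinh kd=p/\sqrt\pi .
\end{equation}
The first equation has a unique solution $d\ge0$, which vanishes only for $p=1/2$. The squares of the two left-hand sides differ by $1-k^2=p$. The second equation is therefore equivalent to $\pi^2=p(1-\pi)$. Adding the two equations gives the value of $d$ in \eqref{eq:const}. Eliminating $\sinh kd$ gives $\rho_1\cosh kd=x_1$, so $x_1>0$.

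For $x\le x_1$, with $t:=(x-x_2)^+$, define
\[
u_1:=\rho_1\cosh kt,\qquad u_2:=x_2+t-\frac{\sinh kt}k,\qquad w_1:=\pi\cosh kt .
\]
By \eqref{eq:hyp}, at the point $x_1$,
\begin{equation}\label{eq:fit}
u_i+u_i'=p_i(x_1+1),\qquad w_1+w_1'=p .
\end{equation}
These are the conditions for $C^1$ extensions of the form $u_i=p_ix+c_ie^{x_1-x}$ and $w_1=p-c_0e^{x_1-x}$ to $x\ge x_1$. With $w_2:=1-w_1$, equations \eqref{eq:u} and \eqref{eq:w} hold, and $\pi\le w_1\le p$.

We have $u_i(x_i)=x_i$. Since $c_1=p_2x_1>0$, $u_1$ is convex and $0\le u_1'<p$. Next, $u_2'\le0$ on $(-\infty,x_1]$, so $c_2=p_2-u_2'(x_1)>0$ and $u_2'<p_2$ everywhere. Thus $x-u_i$ is strictly increasing. Finally $u_2>0$ on $[x_1,\infty)$, hence everywhere. In particular $x_2=u_2(x_2)>0$.
\end{proof}

\subsection{Equilibrium thresholds and overall outcome}

Fix any Nash equilibrium. Let $b_i^+$ be the smallest $b\in[-1,x_M]$ such that $a_i=1$ a.e.\ on $\{b\le X\le\bar x\}$. Let $b_i^-$ be the largest $b\in[-1,x_M]$ such that $a_i=0$ a.e.\ on $\{X<b\}$. Both exist by Lemma \ref{lem:dom}. We locate them by translating the solution of the limit game. The idea of translating thresholds is that of Frankel and Pauzner \cite{FP} and Burdzy \emph{et al.} \cite{BFP}.

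\begin{proposition}\label{prop:squeeze}
For $i=1,2$, we have $b_i^+\le x_i+C\eps$ and $b_i^-\ge x_i-C\eps$. The process $\hat U$ of agent $i$ satisfies $|\hat U-\rho_i|\le C\eps$ on $\{X\le0\}$.
\end{proposition}

\begin{proof}
We use the following observation, for a continuous function $f$:
\begin{equation}\label{eq:touch}
\begin{aligned}
&\hat U\le f(X)\text{ on }\{X\le\bar x\}\text{ and }b_i^+>-1&&\Longrightarrow\quad f(b_i^+)\ge h_i(b_i^+),\\
&\hat U\ge f(X)\text{ on }\{X\le\bar x\}\text{ and }b_i^-<x_M&&\Longrightarrow\quad f(b_i^-)\le h_i(b_i^-).
\end{aligned}
\end{equation}
Otherwise Proposition \ref{prop:br} would force $a_i=1$ in a neighborhood of $b_i^+$, or $a_i=0$ in a neighborhood of $b_i^-$, against their definitions.

\emph{Step 1: a first bound.} Let $\sigma:=m_0^{-1/2}$, $\theta_0:=p_2/(\sigma^2+2)$ and
\[
\chi_b(x):=\begin{cases}1-\theta_0e^{\sigma(x-b)}&\text{if }x\le b,\\ 1-\theta_0\big(2-e^{-\sigma(x-b)}\big)&\text{if }x\ge b.\end{cases}
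\]
This function is $C^1$ with values in $(1-2\theta_0,1)$. For $b\ge0$, it satisfies
\begin{equation}\label{eq:chi}
m\chi_b''+p_i(1-\chi_b)-p_j\ind{x\ge b}\chi_b\le0\quad\text{on }(-\infty,\bar x].
\end{equation}
For $x<b$, this follows from $m\sigma^2\ge1$. For $x>b$, the left-hand side is at most $\theta_0(\sigma^2+2)-p_j$.

Suppose that $b:=\max(b_1^+,b_2^+)=b_i^+\ge1$. Let $C_0\ge1$ bound $h_i'$ on $[0,\bar x]$, let $A:=4/p_2^2$, and set
\[
f(x):=h_i(b)\chi_b(x)+C_0\big(A+((x-b)^+)^2\big).
\]
By (H2), $h_i(x)\le h_i(b)+C_0(x-b)^+$, so $(h_i-f)^+\le h_i(b)(1-\chi_b)$. By \eqref{eq:chi},
\[
\Hc_i^bf\le C_0\ind{x\ge b}(2-p_jA)\le0 .
\]
Also $f(\bar x)\ge(\bar\xi-\xi_M)^2/\eps^2\ge h_i(x_M)$. Lemma \ref{lem:comp} and \eqref{eq:touch} give $h_i(b)\le(1-\theta_0)h_i(b)+C_0A$. By (H2), $b$ is at most a constant $R_0$. We take $R_0\ge x_1+1$ and put $R:=2R_0$.

\emph{Step 2: a correction term.} Let $\omega$ be $C^1$ and constant on $(-\infty,-R]$, with $\omega''=-(1+R^2)/m_0$ on $(-R,R)$ and $\omega''=4/p_2$ on $(R,\infty)$. Choose the constant so large that $p_2\omega\ge1+x^2+4/p_2$ on $[-R,\infty)$. Then $\omega$ does not depend on $\eps$, and for every $b\le R$,
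\begin{equation}\label{eq:omega}
m\omega''-p_j\ind{x\ge b}\omega\le-(1+x^2)\quad\text{on }(-R,\bar x].
\end{equation}

\emph{Step 3: the upper bound.} For $s\in[0,R_0]$ and $b:=x_j+s$, set
\[
f^+(x):=u_i(x-s)+s\chi_b(x)+M\eps\,\omega(x).
\]
On $(-R,\bar x]$, (H1) gives
\[
(h_i-f^+)^+\le\big(x-s-u_i(x-s)\big)^++s(1-\chi_b)+C\eps(1+x^2).
\]
With \eqref{eq:u}, \eqref{eq:chi}, \eqref{eq:omega} and (H1), we obtain $\Hc_i^bf^+\le(C-M)\eps(1+x^2)$ there, with $C$ independent of $M$. For $x<-R$ we have $h_i<0<f^+$, so $\Hc_i^bf^+=sm\chi_b''\le0$. Finally $f^+(\bar x)\ge M\bar\xi^2/\eps$. Thus, for a large constant $M$, Lemma \ref{lem:comp}(i) applies whenever $b_j^+\le x_j+s$.

Take $s:=\max_l(b_l^+-x_l)$, attained at $i$, and suppose $s>0$. By \eqref{eq:touch} at $b_i^+=x_i+s$,
\[
x_i+s-C\eps\le x_i+s\chi_{x_j}(x_i)+C\eps .
\]
Since $\chi_{x_j}(x_i)$ is a constant smaller than one, $s\le C\eps$.

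\emph{Step 4: the lower bound.} For $s\in[0,R_0]$ and $b:=x_j-s$, set
\[
f_0(x):=(u_i-sw_i)(x+s),\qquad f^-:=f_0-M\eps\,\omega .
\]
By \eqref{eq:u} and \eqref{eq:w},
\[
f_0''+p_i\ind{x\ge x_i-s}(x-f_0)-p_j\ind{x\ge b}f_0=0 .
\]
Moreover $(h_i-f^-)^+\ge\ind{x\ge x_i-s}(h_i-f_0)$. Hence $\Hc_i^bf^-\ge(M-C)\eps(1+x^2)$ on $(-R,\bar x]$. For $x<-R$, $f^-$ is constant and $x<b$, so $\Hc_i^bf^-\ge0$. Finally $f^-(\bar x)\le\bar x+R-M\bar\xi^2/\eps$. For a large constant $M$, Lemma \ref{lem:comp}(ii) thus applies whenever $b_j^-\ge x_j-s$.

Take $s:=\max_l(x_l-b_l^-)\le R_0$, attained at $i$, and suppose $s>0$. By \eqref{eq:touch} at $b_i^-=x_i-s$,
\[
x_i-sw_i(x_i)-C\eps\le x_i-s+C\eps .
\]
Since $w_i(x_i)<1$, we get $s\le C\eps$.

Both comparisons now apply to both agents with $s=C\eps$. For this value, $f^\pm=\rho_i+O(\eps)$ on $(-\infty,0]$, which proves the last claim.
\end{proof}

We can now describe the outcome of the game.

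\begin{theorem}\label{th:main}
Consider the model of Section \ref{sec:model}, with $\eta>0$, $Y_0=y\le Y_L$ and a fixed $p\in[1/2,1)$. Nash equilibria exist. For $\lambda$ large enough, each of them has the following properties, with the constants \eqref{eq:pi}, \eqref{eq:c} and \eqref{eq:const}.
\begin{enumerate}
\item[(i)] Almost everywhere on $\{Y\le Y_M\}$, agent $i$ applies if $Y>Y_L(1+\eps x_i+C\eps^2)$ and defers if $Y<Y_L(1+\eps x_i-C\eps^2)$. In particular, if $p>1/2$, the disfavored agent starts applying at a lower level.
\item[(ii)] The probability that the favored agent leads satisfies
\[
\big|\,\P(T_1<T_2\mid T_1\wedge T_2<\infty)-\pi(p)\,\big|\le C\eps .
\]
\item[(iii)] The payoffs are $J_i=F(y)+c\,\eps\rho_i\,(y/Y_L)^\beta+O(\eps^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence, (i) and (iii) follow from Propositions \ref{prop:payoffs}, \ref{prop:br} and \ref{prop:squeeze}.

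For (ii), note that nobody applies below $Y_L$, since $x_2>0$. We may therefore condition on the history up to the first visit to $Y_L$, and on this visit taking place. Let $\zeta:=\eps^{-1}\log(Y/Y_L)$. The event $\{T_i<T_j\}$ increases with $a_i$ and decreases with $a_j$. By Proposition \ref{prop:squeeze}, until $Y$ reaches $\bar y$, each $a_l$ lies between two strategies $\ind{\zeta\ge b_l}$ with $b_l=x_l+O(\eps)$.

To reach $\bar y$ before any approval, $Y$ must go from $Y_M$ to the boundary of the fixed interval $((Y_L+Y_M)/2,\bar y)$ while approvals occur at rate $\lb$. By the Laplace transform of the exit time, this has probability $O(e^{-1/(C\eps)})$. It thus suffices to treat threshold strategies with $b_l=x_l+O(\eps)$.

Under $\P$, the generator of $\zeta$ is $\lb(\partial^2+\eps\mu\partial)$, where $\mu:=2\nu/\eta^2-1$. The probability $P(\zeta)$ that agent $i$ leads solves
\[
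P''+\eps\mu P'+p_i\ind{\zeta\ge b_i}(1-P)-p_j\ind{\zeta\ge b_j}P=0 .
\]
Below both thresholds, $P$ is proportional to the hitting probability $e^{\eps\mu^-\zeta}$, where $\mu^-:=\max(-\mu,0)$. Above both, $P-p_i$ is proportional to $e^{-\varrho\zeta}$, where $\varrho=1+O(\eps)$ is the positive root of $\varrho^2-\eps\mu\varrho=1$. Hence
\[
P'(0)=\eps\mu^-P(0),\qquad P'(R)=\varrho\,(p_i-P(R)).
\]
For $\eps=0$ and $b_l=x_l$, this problem on $[0,R]$ is solved by $w_i$. The coefficients of the two problems differ by $O(\eps)$ in $L^1(0,R)$. By Gronwall's lemma,
\[
P-w_i=(P(0)-w_i(0))\Psi+O(\eps)\quad\text{in }C^1[0,R],
\]
where $\Psi$ solves the homogeneous version of \eqref{eq:w} with $\Psi(0)=1$ and $\Psi'(0)=0$. Since $\Psi(R)+\Psi'(R)\ge1$, the condition at $R$ gives $P(0)=w_i(0)+O(\eps)$. The two agents thus lead with probabilities $\pi+O(\eps)$ and $1-\pi+O(\eps)$, and (ii) follows.
\end{proof}

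The date of investment and the payoffs converge to those of the frictionless game. The identity of the leader is decided within a distance of order $\eps$ from $Y_L$. The process $Y$ needs a time of order $1/\lb$ to cover such a distance, which is also the time needed for an approval. This is why the head start of the slow agent still matters in the limit.

\section{Singular cases}\label{sec:singular}

\subsection{Toward the weak Stackelberg advantage}

Take $q_0=q_S=0$, so that $p=q_1$. In \cite[Section 4]{NH}, agent one then leads with probability $q_1$. The extreme case $q_1=1$ is called there the weak Stackelberg advantage. With real delays, this case is not approached continuously.

\begin{corollary}
Under the assumptions of Theorem \ref{th:main}, the limiting probability $\pi(p)$ is strictly increasing in $p$. It satisfies $1/2<\pi(p)<\min(p,1/\varphi)$ for $p\in(1/2,1)$, and tends to $1/\varphi$ as $p\uparrow1$.
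\end{corollary}

\begin{proof}
The map $\pi\mapsto\pi^2/(1-\pi)$ increases from $1/2$ to $1$ on $[1/2,1/\varphi]$, and exceeds $\pi$ for $\pi>1/2$.
\end{proof}

The golden ratio can be read in \eqref{eq:hyp}. As $k\to0$, agent one is approved almost as soon as he applies. He leads if his rival has failed until then, which has probability close to $1/\cosh kd$. In the limit, the two equations give $\cosh kd=\sinh^2kd$, that is, $\cosh kd=\varphi$. The order of limits matters: if $p\uparrow1$ at fixed $\lambda$, agent two is simply shut out.

\subsection{The market without uncertainty}

Formula \eqref{eq:pi} holds for every $\eta>0$, but it fails at $\eta=0$.

\begin{proposition}
Let $\eta=0$, $Y_t=ye^{\nu t}$ with $\nu=r-\delta>0$, and $y\le Y_L$. For each fixed $p\in[1/2,1)$, agent one leads with probability $1/2+O(1/\lambda)$ in every Nash equilibrium.
\end{proposition}

\begin{proof}
Now $\beta=r/\nu$ and $\beta_i=(r+\lambda_i)/\nu$. Take $\eps:=\nu/\lb$ and $\xi(y):=\log(y/Y_L)$. Propositions \ref{prop:payoffs} and \ref{prop:br} hold as before, except that the terms in $y^{-\gamma_i}$ are absent and $F_i$ is only $C^1$. Identity \eqref{eq:m} becomes $\Ac(Nf)=\lb Nf'$. We therefore replace $mf''$ by $f'$ throughout, and use continuous, piecewise $C^1$ test functions.

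Fix any $\bar y\in(Y_M,Y_F)$. Properties (H1) and (H2) are unchanged, with $m=1$. Since $X$ increases, the constant $h_i(x_0)$ can replace the tangent at $x_0$ in the proof of Lemma \ref{lem:dom}. Lemma \ref{lem:comp} is unchanged.

The limit equations are \eqref{eq:u} and \eqref{eq:w} with first derivatives in place of second ones. Set
\[
x_1:=p/p_2,\qquad d:=\log(2p)/p_2,\qquad x_2:=x_1-d .
\]
For $x\ge x_1$, let $u_i:=p_i(x+1)$ and $w_1:=p$. On $[x_2,x_1]$, with $E(x):=e^{-p_2(x_1-x)}$, let
\[
u_1:=x_1E,\qquad u_2:=x+(1-2pE)/p_2,\qquad w_1:=pE .
\]
Extend these functions by constants on the left, and put $w_2:=1-w_1$. They are continuous and solve the equations, with $u_i(x_i)=x_i$ and $u_i'<1$. Since $u_2$ decreases on $[x_2,x_1]$, we have $x_2\ge u_2(x_1)=1$.

In the proof of Proposition \ref{prop:squeeze}, inequality \eqref{eq:chi} holds with $\sigma=1$. Step 1 holds because $2t\le p_j(A+t^2)$ for all $t$. In Step 2, we prescribe $\omega'=-(1+R^2)$ on $(-R,R)$ and $\omega'=4x/p_2$ beyond, and add a large constant. Steps 3 and 4 are unchanged.

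Thus agent two applies alone during a time $(d+O(\eps))/\lb$. He fails with probability $e^{-p_2d}+O(\eps)=1/(2p)+O(\eps)$. Agent one then wins the race with probability $p+O(\eps)$. The product is $1/2+O(\eps)$.
\end{proof}

\subsection{An exclusive licence with many applicants}

We return to $\eta>0$, and suppose that $n\ge2$ agents compete for a single licence. The first one to be approved receives $g(y)=D_1y/\delta-K$, and the others receive nothing. This is the case $D_2=0$, with $F_i=0$, $Y_L=\delta K/D_1$ and $Y_M=\beta Y_L/(\beta-1)$. The approval rates are $p_i\lb$, where the shares $p=p_1\ge\dots\ge p_n>0$ are fixed and sum to one. Dividing the opposition does not lift the favored agent above the bound.

\begin{proposition}
Let $Y_0\le Y_L$. Nash equilibria exist. There are numbers $\pi_i$, depending only on the shares, such that in every equilibrium agent $i$ obtains the licence with probability $\pi_i+O(\lb^{-1/2})$, given that it is granted. Moreover $\pi_1\le p$, and $\pi_1\le\pi(p)$ if $p\ge1/2$. In all cases $\pi_1<1/\varphi$.
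\end{proposition}

\begin{proof}
Constants may now depend on all the shares. In Section \ref{sec:nash}, sum each term involving $j$ over $j\ne i$, with one threshold for each rival, and replace $p_2$ by $p_n$. In Step 3, center $\chi_b$ at the threshold of any one rival, since the others add non-positive terms to \eqref{eq:chi}. All the proofs then apply, except that we need a substitute for Proposition \ref{prop:limit}.

\emph{The limit game.} Let $B$ be a Brownian motion with generator $\partial^2$. For $b\in[0,R]^n$, let agent $i$ be approved at rate $p_i\ind{B\ge b_i}$, and let $T$ be the first approval time. Starting from $x$, let $w_i(x)$ be the probability that $i$ wins, and $u_i(x)$ the expectation of $B_T$ on that event.

From $b_i$, the probability of reaching $b_i+t$ before $T$ is at most $1/\cosh(\sqrt{p_i}\,t)$. Hence $u_i(b_i)\le b_iw_i(b_i)+C_1$, with $C_1:=2/\sqrt{p_n}$. If $b_i\le R-C_1$, this is at most $R$. Otherwise all thresholds are below $b_i+C_1$, so $1-w_i(b_i)$ has a positive lower bound independent of $R$. For large $R$, the continuous map $b\mapsto(u_i(b_i))_i$ therefore sends $[0,R]^n$ into itself. Let $(x_i)$ be a fixed point, given by Brouwer's theorem. Since $u_i>0$, we have $x_i>0$.

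The functions $u_i$ and $w_i$ solve the analogues of \eqref{eq:u} and \eqref{eq:w}, and are constant below all the thresholds. Let $\Lambda(x):=\sum_lp_l\ind{x\ge x_l}$. Differentiating the equation for $u_i$ shows that the bounded function $Z:=w_i-u_i'$ satisfies, in the sense of distributions,
\[
Z''-\Lambda Z=-\sum_{j\ne i}p_ju_i(x_j)\,\delta_{x_j}\le0 .
\]
As $T$ is finite, $Z\ge0$. So $u_i'<1$, and $x-u_i$ has the sign of $x-x_i$. This is the required substitute, and $\pi_i=w_i(0)$.

\emph{The bound.} The threshold $x_1$ is the highest one. Indeed, $x_1<x_j$ would give $p_1\ind{x\ge x_1}\ge p_j\ind{x\ge x_j}$, hence $u_1\ge u_j$ and $x_1=u_1(x_1)\ge u_j(x_1)>x_1$.

On $(-\infty,x_1)$, both $u_1$ and $w_1$ are multiples of the solution $\psi$ of $\psi''=\Lambda\psi$ which equals one on $(-\infty,0]$. There $\Lambda\le k^2=1-p$. Multiplying by $\psi'$ and integrating gives $\psi'^2\le k^2(\psi^2-1)$. With $\tau:=\psi'(x_1)/\psi(x_1)$, conditions \eqref{eq:fit} for agent one yield
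\begin{equation}\label{eq:tau}
x_1=\frac p{k^2+\tau},\qquad \pi_1=\frac{p}{(1+\tau)\psi(x_1)}\le\frac{p\sqrt{1-\tau^2/k^2}}{1+\tau}.
\end{equation}
In particular $\pi_1\le p$. Now let $p\ge1/2$, and denote by a star the objects of Proposition \ref{prop:limit}. The last term of \eqref{eq:tau} decreases in $\tau$, and equals $\pi(p)$ at $\tau^*:=k\tanh kd$. It remains to show that $\tau\ge\tau^*$.

Suppose not. Then $s:=x_1-x_1^*>0$ by \eqref{eq:tau}. Set $v(x):=u_2^*(x-s)+s$. For each $j\ne1$,
\[
v''+k^2(x-v)^+-p\ind{x\ge x_1}v\ \le\ 0\ \le\ u_j''+k^2(x-u_j)^+-p\ind{x\ge x_1}u_j .
\]
Where $u_j>v$, we get $(u_j-v)''\ge p\ind{x\ge x_1}(u_j-v)$. Thus $(u_j-v)^+$ is convex on $\R$. It is bounded because $p_j\le k^2$, so it is constant, and the same inequality makes it zero. At the point $x_2^*+s=x_1-d$ we obtain $u_j(x)\le v(x)=x$. Hence $x_j\le x_1-d$ for all $j\ne1$.

On $(x_1-d,x_1)$, the ratio $\psi'/\psi$ then solves $f'=k^2-f^2$ from a non-negative initial value. So $\tau\ge k\tanh kd$, a contradiction.
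\end{proof}

\section{The value of being preferred}\label{sec:value}

We return to the duopoly of Theorem \ref{th:main}. In \cite{NH}, the regulator's preference is worth $(L-F)^+$, which vanishes below $Y_L$. Part (iii) of the theorem gives the next term. Call $J_i-F(y)$ the rent of agent $i$. To first order it is proportional to $\rho_i$, whose values are given in Table \ref{tab:1}.

\begin{table}[h]
\centering
\begin{tabular}{|c|ccccc|}
\hline
$p$ & 0.5 & 0.75 & 0.9 & 0.95 & 0.99\\ \hline
$\pi(p)$ & 0.500 & 0.569 & 0.600 & 0.609 & 0.616\\
$x_1$ & 1.000 & 1.652 & 3.082 & 4.729 & 11.738\\
$\rho_1$ & 1.000 & 1.508 & 2.449 & 3.491 & 7.851\\
$\rho_2=x_2$ & 1.000 & 0.786 & 0.855 & 1.065 & 2.157\\ \hline
\end{tabular}
\caption{Leadership probability, thresholds and rents, from \eqref{eq:pi} and \eqref{eq:const}.}
\label{tab:1}
\end{table}

\begin{corollary}
Let $\eta>0$ and fix $y\le Y_L$. For sufficiently high rates, the following holds whichever equilibria are compared.
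\begin{enumerate}
\item[(i)] At a given total rate $\lb$, both agents strictly prefer a regulator with a fixed $p$ close enough to one to a fair regulator. The value $p=0.95$ is an example.
\item[(ii)] At a given rate $\lambda_1$, agent two strictly gains when his own rate is cut from $\lambda_1$ to $\lambda_1/9$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $p=1/2$, $\rho_1=\rho_2=1$. As $p\uparrow1$, \eqref{eq:const} gives
\[
k\rho_1\to\varphi^{-1/2},\qquad k\rho_2\to\sqrt\varphi-\log(\varphi+\sqrt\varphi)\approx0.211 .
\]
Both $\rho_i$ thus tend to infinity. With Table \ref{tab:1}, this proves (i). For (ii), $\eps=\eta\sqrt{p/(2\lambda_1)}$, so the leading term of the rent is proportional to $\sqrt p\,\rho_2$. This is $0.707$ for $p=1/2$ and $0.811$ for $p=9/10$, to three decimals.
\end{proof}

A slow rival is a weak threat, so the favored agent lets the project mature. The slow agent then has a wide range of profitable levels at which he is the only applicant, and he still leads more than $38\%$ of the time in the limit.

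\section{Criticism and extensions}\label{sec:end}

The results rest on three restrictions.

First, the agents have identical costs and revenues, and the shares $p_i$ stay fixed as the rates grow. The rents are of order $\eps$, so we expect a cost difference of that order to change the law of the leader. We have also not claimed that the equilibrium is unique at a finite rate, only that all equilibria agree to the stated order.

Second, hearings are separate and confidential. If $q_S>0$ and both files are examined at the same session, simultaneous investment becomes possible and a coordination problem reappears. If refusals are public, an application can be punished. Neither game is covered here.

Finally, the closed form uses exponential delays. A fixed waiting period after each refusal would add the time since the last refusal to the state. We do not know whether $1/\varphi$ remains an upper bound in that case.

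\end{document}
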